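# Context-dependent association tasks that a Hebbian neural circuit learns slowly under every fixed tuning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhu, Paschalidis and Hasselmo proved that a Hebbian algorithm trains a gated neural circuit on a context-dependent association task, for any stepsize and any number $m\ge2$ of hidden neurons. We show that their guarantee does not extend to a polynomial time bound on larger tasks. There are absolute constants $r,\kappa>0$ and tasks with at most $n$ inputs, representable with two hidden neurons, on which every circuit with $m\ge r$ needs $\exp(n^\kappa)$ trials from zero weights, for every fixed stepsize and noise strength. The bound holds in expectation under uniform sampling. For a second family of tasks, in which each input has probability at least $1/n$, it holds with probability at least $1-\exp(-n^\kappa)$. A suitably tuned circuit with exactly two hidden neurons learns both families in $O(n^3)$ expected trials. We also obtain tasks, representable with $r$ neurons, on which these lower bounds hold for every $m$.**

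## I. Introduction

An animal that learns a context-dependent rule has a limited number of trials in which to do so. A model of such learning should therefore be judged by its speed as well as by its eventual success.

Hasselmo and Stern [2] proposed a circuit in which the active hidden neuron gates the weights applied to the next input. Zhu, Paschalidis and Hasselmo [1] proved that a Hebbian algorithm for such a circuit converges on a task with four stimuli and four contexts. Their proof gives no rate, and their simulations show that performance depends on the stepsize, the noise strength and the number of hidden neurons. For a related rule that only depresses synapses, the simulations of Chialvo and Bak [3] indicate that more hidden neurons make learning faster. One may thus hope that a good tuning makes the algorithm of [1] efficient whenever a few neurons can represent the task. To our knowledge, no bound on its learning time has been published.

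We rule this out, even when the three parameters are chosen with full knowledge of the task, provided they stay fixed during training. Our tasks are built mostly by replicating the stimuli and contexts of the two training sets used in [1]. When the hidden layer or the noise is large, the stimuli never separate into categories. When both are moderate, every neuron learns the most frequent response in each context, and again the stimuli do not separate. When the stepsize is very small, conflicting stimuli become trapped on one neuron.

The closest lower bounds concern local search. Wegener [4] defeated the Metropolis algorithm at every fixed temperature by combining components that need different temperatures. Chen, Mikulincer, Reichman and Wein [5] used replicated vertices, a burn-in phase and independent copies to obtain lower bounds from a prescribed initial state. We borrow these construction principles. Their analyses do not apply to the present chain, which has a different update rule and three parameters. Our upper bound adapts Papadimitriou's random walk argument for 2-satisfiability [6].

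Section II describes the tasks, the circuit and the algorithm. Section III proves the bounds, and Section IV concludes.

## II. Notation and Problem Setup

The symbols $C$ and $\kappa$, and the constants in $O(\cdot)$, are positive and absolute, and may change from line to line. The integer $r$ is a sufficiently large absolute constant. We write $w(i)$ for the $i$th entry of a vector $\mathbf w$, and call the unit vectors $\mathbf e_i$ *corners*.

### A. Learning task

A *task* is a finite set of *inputs* $(s,c)$, where $s$ is a stimulus and $c$ a context. Each input has a label, $X$ or $Y$, and a positive sampling probability. As in [1], some stimulus-context pairs may be absent. Sampling is uniform unless stated otherwise.

TABLE I: The task of [1]. The inputs in parentheses are withheld in its generalization test.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| A | $(X)$ | $Y$ | $Y$ | $X$ |
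| B | $X$ | $Y$ | $Y$ | $(X)$ |
| C | $Y$ | $(X)$ | $X$ | $Y$ |
| D | $Y$ | $X$ | $(X)$ | $Y$ |

Replace each stimulus of Table I by $u$ copies and each context by $v$ copies. The original stimulus or context is the *type* of a copy. Using all 16 entries gives a task $\mathcal F(u,v)$, and using the 12 entries without parentheses gives $\mathcal H(u,v)$. In every row and column, label $Y$ has frequency $b=1/2$ in $\mathcal F$ and $b=2/3$ in $\mathcal H$.

The task $\mathcal P(\eta)$ has two equally likely stimuli. Independently of the stimulus, the context is *common* with probability $1-\eta$ and *rare* with probability $\eta$. Both stimuli have label $X$ in the common context, and their labels differ in the rare one.

### B. Neural circuit model

The circuit has $m\ge2$ hidden neurons and matrices $\mathbf W_1,\dots,\mathbf W_m$. Since stimuli and contexts are encoded by unit vectors, we describe it by columns in $[0,1]^m$. The *stimulus column* $\mathbf w_s$ is column $s$ of $\mathbf W_1$. The *context column* $\mathbf w_{i,c}$ is column $c$ of $\mathbf W_i$.

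A column $\mathbf w$ *selects* the index maximizing $w(j)+\omega_j$, where the $\omega_j$ are fresh, independent and uniform on $[0,U)$, with noise strength $U\in(0,1]$. On input $(s,c)$, the column $\mathbf w_s$ selects a neuron $i$, and then $\mathbf w_{i,c}$ selects the response. Indices $m-1$ and $m$ stand for $X$ and $Y$. Any other index gives no response.

The *lead* of an entry is its value minus the largest other entry. A column is *locked* on an entry whose lead is at least $U$. This is equivalent to selecting that entry with certainty.

A state is *correct* if it answers every input correctly with certainty; such states are called sub-optimal in [1]. A task is *$k$-realizable* if a circuit with $k$ neurons has a correct state. Equivalently, the stimuli can be split into at most $k$ groups so that no two members of a group have different labels in a shared context.

### C. Learning algorithm

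All weights start at zero, and the stepsize $\alpha\in(0,1)$ is fixed. Each *trial* samples an input independently and updates the two columns it uses.

- After a *success* (the response equals the label), the selected entry of each column increases by $\alpha$, capped at 1.
- After a *failure*, all entries of both columns decrease by $\alpha$, floored at 0.

This is Algorithm 1 of [1]. Let $T$ be the number of trials until the state is correct. A correct state stays correct, because a success makes no new entry selectable. Convergence to an optimal state in the sense of [1] takes at least $T$ trials.

Put
$$K=\lceil1/\alpha\rceil,\qquad L=\lceil U/\alpha\rceil .$$
The *level* of an entry $x$ is $\lceil x/\alpha\rceil\le K$, and the *height* of a column is its largest level. A success raises the height by at most one. A failure lowers every positive level by one. A lock persists as long as the leading entry is at least $U$.

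## III. Main Results

The following assumption is in force in all the lemmas.

**Assumption 1** *The number of hidden neurons satisfies $m\ge r$.*

Let $p(x)$ be the probability that the column $x\mathbf e_1$ selects 1. Integration gives
$$p(x)=\frac xU+\frac{1-(x/U)^m}{m}\quad(0\le x\le U),\tag{1}$$
and $p(x)=1$ for $x\ge U$.

**Lemma 2**

*(a) An entry with lead at least $x\ge0$ is selected with probability at least $p(x)$. An entry of value at most $x$ is selected with probability at most $p(x)$. If all entries are at most $x$, every selection probability is within $x/U$ of $1/m$.*

*(b) We have $\prod_{k=0}^{L-1}p(k\alpha)\ge e^{-L}/m$, and $p(k\alpha)\le1/4$ for integers $0\le k\le L/16$.*

*(c) Suppose an integer process never rises by more than one and, given any past, falls by one with probability at least $1-q>1/2$. It ever rises $d$ above its start with probability at most $(q/(1-q))^d$. If started and floored at zero, it reaches $d$ within $t$ steps with probability at most $t(q/(1-q))^d$. If $q=1/4$ and it starts at 1, it stays positive for $\ell$ steps with probability at most $\rho^\ell$, where $\rho=\sqrt3/2$.*

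*Proof:* Part (a) follows from monotonicity and (1). Its last claim also uses the lower bound $(1-x/U)^m/m\ge1/m-x/U$ for $x\le U$. For (b), use $\alpha/U\ge1/L$ and $L!/L^L\ge e^{-L}$, together with $\alpha/U\le2/L$ when $L\ge2$. For (c), if the process is $h_\ell$, use the supermartingales $((1-q)/q)^{h_\ell}$ and $\rho^{-\ell}3^{h_\ell/2}$. ■

**Lemma 3** *On every task, $P(T\le t)\le(t/m)\,3^{-\lfloor L/16\rfloor}$.*

*Proof:* A correct state has a locked context column, whose height is at least $L$. A trial using a zero context column succeeds with probability $1/m$. By Lemma 2, the column then exceeds height $L/16$ before returning to zero with probability at most $3^{-\lfloor L/16\rfloor}$. ■

We first treat hidden layers that are large compared with $K$. Let $\psi(h)=\sum_{j=1}^h(K+1-j)\le K^2$. If a column of height $h\ge1$ succeeds with probability at most $1/2$, the expected change in $\psi$ of its height is at most
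$$\tfrac12(K-h)-\tfrac12(K+1-h)=-\tfrac12.\tag{2}$$

**Lemma 4** *If $m\ge K^7$, then on $\mathcal F(1,v)$ we have $P(T\le t)\le2t\exp(-\kappa v/K^{10})$.*

*Proof:* Put $d=4v$, $\varepsilon=\kappa_0K^{-3}$ with $\kappa_0$ a small absolute constant, and $\beta=\varepsilon/(12K^4)$. Since $m\ge r^{1/7}K^6$, we may assume $K/m\le\varepsilon/(12K^2)$.

Let $\Phi_i$ be the sum of $\psi(\text{height})$ over the $d$ context columns of neuron $i$, and let $\nu_i$ be the fraction of them that are nonzero. Then $\nu_id\le\Phi_i\le K^2\nu_id$. Stop when some $\Phi_i\ge\varepsilon d$. This happens by time $T$, since a correct state has some $\nu_i=1$. Until then, given the stimulus and the selected neuron, a trial succeeds with probability at most $\varepsilon+1/m\le2\varepsilon$.

Divide time into *rounds*. A round begins with all four stimulus columns zero, and ends when this next holds or when we stop. Fix $i$ and condition on the start of a round. Let $\Delta$ be the change in $\Phi_i$ at its first trial, and let $Z$ count its later successes at neuron $i$. The round increases $\Phi_i$ by at most $\Delta+KZ$.

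In the first trial, the neuron, context and label are independent and uniform. By (2),
$$E\Delta\le\frac1m\Big(-\frac{\nu_i}2+\frac Km\Big),\qquad|\Delta|\le K,\qquad E\Delta^2\le\frac{K^2}m.$$

Call a trial *effective* if it is the first of the round, is a success, or presents a stimulus with nonzero column. Each trial is effective with conditional probability at least $1/4$. Hence the next effective trial is a success with probability at most $8\varepsilon$. It is the round's first success at neuron $i$ with probability at most $8\varepsilon/m$, because until then entry $i$ is zero in every stimulus column.

A round with $\sigma\ge1$ successes has at most $\sigma$ effective failures. Summing over the positions of the successes among the effective trials, the probability of exactly $\sigma$ successes, at least one of them at $i$, is at most $\sigma4^\sigma(8\varepsilon)^\sigma/m$. Since $Z\ge1$ requires $\sigma\ge2$, we get $E[e^Z-1]\le C\varepsilon^2/m$. Therefore
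$$E e^{\beta(\Delta+KZ)}-1\le\beta E\Delta+\beta^2E\Delta^2+2\beta K\,E[e^Z-1]\le\frac\beta m\Big(-\frac{\nu_i}2+\frac Km+\beta K^2+CK\varepsilon^2\Big).$$

For small $\kappa_0$, the three positive terms in parentheses total at most $\varepsilon/(4K^2)$. The right side is thus nonpositive when $\Phi_i\ge\varepsilon d/2$, and is always at most $1/m$. So $\sum_i(e^{\beta\Phi_i}-1)$ grows in expectation by at most $e^{\beta\varepsilon d/2}$ per round. It starts at zero and is at least $e^{\beta\varepsilon d}-1$ when we stop. Markov's inequality completes the proof. ■

For smaller hidden layers we use a mean-field argument, in which the rest of the circuit acts on each column as a weak adversary.

**Definition 5** *A* driven column *is a single column, started at zero and updated as in Section II-C, of one of two kinds.*

- *For a $(b,\delta)$-context column, the label is drawn independently of the current noise. Given the past, it is $Y$ with probability within $\delta$ of $b$, and $X$ otherwise.*
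- *For an $(a,\varepsilon)$-stimulus column, the probability of success, given the past and the selected entry, is within $\varepsilon$ of $a$.*

*The column is* nominal *if $\delta=0$ or $\varepsilon=0$, respectively.*

**Lemma 6** *Let $d$ driven columns be updated in a fixed order, with probabilities that may depend on their common past. Let column $j$ receive $k_j$ updates, and let $g$ take values in $[0,1]$. Suppose that, for every $j$ and every way of driving a single column, the mean of $g$ after $k_j$ updates is within $\gamma$ of $\mu$. Then the final average of $g$ over the columns is within $2\gamma$ of $\mu$, except with probability $2e^{-2d\gamma^2}$.*

*Proof:* Let $V_k(\mathbf w)$ be the supremum of $Ee^{\lambda g}$ over all ways of driving one column for $k$ updates from $\mathbf w$. The product of these values over the columns, each at its current state and remaining number of updates, is a supermartingale. Hoeffding's lemma [7] states that $Ee^{\lambda\xi}\le e^{\lambda E\xi+\lambda^2/8}$ for $\xi\in[0,1]$. It gives $V_{k_j}(\mathbf 0)\le e^{\lambda\mu+|\lambda|\gamma+\lambda^2/8}$. Apply Markov's inequality with $\lambda=\pm4\gamma$. ■

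**Definition 7** *The tuning $(m,\alpha,U)$ is* $Q$-stable for $b$ *if there are $a_X,a_Y\in[0,1]$, $\delta,\varepsilon\in(0,1)$ and an integer $J$, with $m,J,1/\delta,1/\varepsilon\le Q$, such that the following hold.*

*(i) After any $k\ge J$ updates, every $(b,\delta)$-context column selects $X$ and $Y$ with probabilities within $\varepsilon/2$ of $a_X$ and $a_Y$.*

*(ii) Let $a=ba_Y+(1-b)a_X$. After any $k\ge0$ updates, every $(a,\varepsilon)$-stimulus column selects each index with probability within $\delta/(8m)$ of $1/m$.*

*These probabilities are averaged over the column's history.*

**Lemma 8** *Let the tuning be $Q$-stable for $b$, with $Q$ an integer. Then $P(T\le e^Q)\le e^{-Q}$ on $\mathcal F(Q^{11},Q^4)$ if $b=1/2$, and on $\mathcal H(Q^{11},Q^4)$ if $b=2/3$.*

*Proof:* Consider two conditions on the current state.

- (S) For each stimulus type and neuron $i$, the probability of selecting $i$, averaged over the copies, is within $\delta/(3m)$ of $1/m$.
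- (C) For each context type and neuron, the probabilities of responding $X$ and $Y$, averaged over the copies, are within $\varepsilon$ of $a_X$ and $a_Y$.

Under (S), stimuli with conflicting labels can select the same neuron, so the state is not correct. Also under (S), given the neuron and the context, the label is $Y$ with probability within $\delta$ of $b$. Under (C), given the stimulus and the neuron, the success probability is within $\varepsilon$ of $a$.

Put $t_0=Q^8$. The first $t_0$ trials touch at most a fraction $Q^{-3}\le\delta/(12m)$ of each stimulus type, so (S) holds throughout them. Each of these trials uses any given context column with conditional probability at least $1/(8Q^5)$. By a Chernoff bound, all context columns receive at least $J$ updates by time $t_0$, except with probability $4Q^5e^{-Q^3/64}$.

Let $\tau$ be the first time, not before $t_0$, at which (S) or (C) fails. Fix a context type and a neuron. Draw in advance, and condition on, the independent uniform sequence of copies used at successive visits to this type and neuron. Up to $\tau$, the corresponding $Q^4$ columns are $(b,\delta)$-context columns updated in a fixed order. Continue them nominally afterwards. Consider any number of visits after which each has had at least $J$ updates. By Lemma 6, each of the two averages then violates (C) with probability at most $2e^{-Q^2/2}$.

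Likewise, condition on the first $t_0$ trials and on the later sequence of copies presented. Up to $\tau$, the stimuli untouched at $t_0$ have $(a,\varepsilon)$-stimulus columns. After any number of updates, Lemma 6 puts each of their averages within $\delta/(4m)$ of $1/m$, except with probability $2e^{-Q^7/64}$. Including the touched stimuli then gives (S).

Since $Q\ge m\ge r$ is large, a union bound over the $12m$ averages and all numbers of updates up to $e^Q$ gives $P(\tau\le e^Q)\le e^{-Q}$. ■

The next two lemmas establish stability whenever $m<K^7$. In both, $K>r^{1/7}$ is large.

**Lemma 9** *If $m<K^7$ and $L\ge500\ln K$, the tuning is $K^{10}$-stable for $b=1/2$.*

*Proof:* Take $\delta=K^{-3}$ and $J=K^4$.

*Context columns.* Let $\pi_\ell$ be the probability that the nominal column is nonzero after each of its first $\ell$ updates, with $\pi_0=1$. By Lemma 2, $\pi_\ell\le\rho^{\ell-1}/m$ for $1\le\ell\le L/16$. By (2), the mean time to reach zero from any state is at most $2K^2$, so $\pi_{\ell+4K^2}\le\pi_\ell/2$ for $\ell\ge1$. Since $\rho^{L/16}\le K^{-4}$,
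$$\sum_{\ell\ge1}\ell e^{2\delta\ell}\pi_\ell=O\Big(\frac{1+K^4\rho^{L/16}}m\Big)=O(1/m).\tag{3}$$
In particular, $\sum_{\ell\ge1}\pi_\ell\le1/2$ and $\sum_{\ell>K^3}\pi_\ell=O(\delta/m)$.

For $g$ with values in $[0,1]$, let $g_\ell\le\pi_\ell$ be the nominal expectation of $g$ after $\ell$ updates, restricted to the event defining $\pi_\ell$. Let $\mathbf w_k$ be a $(1/2,\delta)$-context column after $k$ updates, and put $z_k=P(\mathbf w_k=\mathbf 0)$. Each sequence of $\ell$ selections and outcomes has conditional probability between $(1-2\delta)^\ell$ and $(1+2\delta)^\ell$ times its nominal probability. Decomposing at the last zero and using (3),
$$Eg(\mathbf w_k)=\sum_{\ell=0}^kz_{k-\ell}\,g_\ell+O(\delta/m).\tag{4}$$

Let $z=1/\sum_{\ell\ge0}\pi_\ell$. For $k\ge K^3$, taking $g=1$ gives
$$|z_k-z|\le\tfrac12\max_{1\le\ell\le K^3}|z_{k-\ell}-z|+O(\delta/m).$$
Thus $|z_k-z|\le2^{-\lfloor k/K^3\rfloor}+O(\delta/m)$. For $k\ge J$, (4) becomes $Eg(\mathbf w_k)=z\sum_\ell g_\ell+O(\delta/m)$. Taking $g$ to be the probability of selecting $X$ or $Y$ proves (i), with $\varepsilon=C\delta/m$ for some $C\ge1$ and $a_X=a_Y=O(1/m)$.

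*Stimulus columns.* We have $a+\varepsilon\le1/100$. Couple a driven and a nominal column by using the same noise and the same uniform variables $\xi_k\in[0,1]$. Update $k$ succeeds when $\xi_k$ is below its success probability. Both heights are bounded by a walk, floored at zero, that rises when $\xi_k<1/100$ and falls otherwise.

Suppose this walk was last zero $\ell$ updates ago and the columns now differ. Among the last $\ell$ variables, at least half are below $1/100$, and one is within $\varepsilon$ of $a$. This has probability at most
$$2\varepsilon\ell\cdot2^\ell\,100^{1-\ell/2}=200\,\varepsilon\ell\,5^{-\ell}.$$
Both heights are then at most $\ell$, so by Lemma 2(a) the selection probabilities differ by at most $4\ell/L$. The nominal column selects uniformly, by symmetry. Summing over $\ell$, the driven probabilities are within $O(\varepsilon/L)\le\delta/(8m)$ of $1/m$. ■

**Lemma 10** *If $m<K^7$ and $L<500\ln K$, the tuning is $K^C$-stable for $b=2/3$.*

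*Proof:* Take $a_Y=1$ and $a_X=0$, so that $a=2/3$. Note that $U\le L\alpha\le1/4$.

*Nominal columns.* From any state, a nominal stimulus column locks after $L$ failures followed by $L$ successful selections of one largest entry. By Lemma 2, this has probability at least $(2/(9e))^L/m\ge K^{-C}$.

In a nominal context column, only the entries $X$ and $Y$ can be positive. If $X$ is selected with probability $q$, its level rises with probability at most $q/3$ and, when positive, falls with probability at least $(1+q)/3$. It therefore reaches zero within $6K$ updates with probability at least $1/2$. Then $L$ successful selections of $Y$ lock the column, with probability at least $K^{-C}$.

In either locked column, the leading entry moves up with probability $2/3$ and down otherwise. With probability at least $1/2$, it reaches 1 without falling below its starting value. Apart from events of probability $O(e^{-\kappa K})$, it does so within $10K$ updates and then stays above $1/2$ for $K^2$ updates. With the same exception, these updates include $K$ failures, which erase the other entries, followed by a return to 1.

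Repeating these steps, we find $J_0$ with $K\le J_0\le K^C$ such that, from any reachable state, a nominal column visits a corner within the next $J_0$ updates with probability at least $1/2$. For a context column, the corner can be required to be $\mathbf e_Y$. Set
$$J=2K^3J_0,\qquad\delta=1/J,\qquad\zeta=\delta/(mK),\qquad\varepsilon=\zeta/J.$$

Consider $2J$ nominal updates from any reachable state. Except with probability $O(e^{-\kappa K})$, the column visits such a corner $\mathbf e_i$ by update $J/2$, keeps the form $x\mathbf e_i$ with $x\ge1/2$ until update $2J$, and visits $\mathbf e_i$ between updates $J$ and $2J$. While it has this form, $(1-x)/\alpha$ is a walk floored at zero with upward probability $1/3$. Such a walk is at zero after $K$ or more steps with probability $1/2+O(e^{-\kappa K})$. We refer to these facts as the *window property*.

*Context columns.* Apply the window property to the last $J$ updates. Driving multiplies their path probabilities by at most $(1+3\delta)^J\le e^3$. So the column is locked on $Y$ except with probability $O(e^{-\kappa K})\le\varepsilon/2$. This proves (i).

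*Stimulus columns.* Let $\lambda$ be the nominal probability that, from $\mathbf e_j$, the next corner visited is a given $\mathbf e_i\ne\mathbf e_j$. By symmetry it does not depend on $i$ or $j$, and $m\lambda/2\le1$. The path with $K$ failures followed by $K$ successes at $i$ shows that $\lambda\ge(2/(9m))^K\ge e^{-K^2}$.

For a driven column, the same probability is $\lambda(1+O(\zeta))$, given any past. Indeed, paths of length at most $J$ change in probability by a factor $1+O(\zeta)$. Avoiding all corners for $J$ updates has probability at most $(2/3)^{2K^3}\le\zeta\lambda$ under either law.

For the driven column, put $z_k(i)=P(\mathbf w_k=\mathbf e_i)$. Let $y_k(i)$ be the probability that the first corner visited at or after update $k$ is $\mathbf e_i$. This corner can change only when the column leaves a corner, so
$$y_{k+1}(i)-y_k(i)=\lambda\Big(\sum_jz_k(j)-mz_k(i)\Big)+O(m\lambda\zeta).\tag{5}$$

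Over $2J$ updates, the driven and nominal laws differ by at most $2\zeta$ in total variation. For $k\ge J$, apply the window property from update $k-J$. It shows that $z_k(i)=y_k(i)/2+O(\zeta)$, and that $i$ is selected after update $k$ with probability $y_k(i)+O(\zeta)$. Hence (5) becomes
$$y_{k+1}(i)-\frac1m=\Big(1-\frac{m\lambda}2\Big)\Big(y_k(i)-\frac1m\Big)+O(m\lambda\zeta).$$

For $k\le J$, the selection probabilities are $1/m+O(\zeta)$, by comparison with the symmetric nominal column. In particular, $y_J(i)=1/m+O(\zeta)$. The recursion extends this estimate to all $k\ge J$. Since $O(\zeta)\le\delta/(8m)$, (ii) follows. ■

It remains to treat very small stepsizes. For a bound in expectation, the training set of the generalization test in [1] suffices.

**Lemma 11** *On $\mathcal H(1,1)$, we have $ET\ge\kappa e^{\kappa K}$.*

*Proof:* Lemma 3 gives
$$ET\ge\kappa\,m\,3^{L/16}.\tag{6}$$
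We may therefore assume that $K$ is large and $L\le K/2$.

Suppose that the first trials present each of the eight inputs with label $Y$ exactly $L+4$ times, in a fixed order, always selecting neuron 1 and response $Y$. By Lemma 2, this has probability at least $12^{-8(L+4)}(e^{-L}/m)^8\ge\kappa m^{-8}e^{-28L}$. The eight columns involved are then locked, with leading entries at least $U+4\alpha$.

While they remain locked, the circuit always responds $Y$, and each of their updates succeeds with probability $2/3$. By Lemma 2(c), a given column unlocks before its leading entry reaches 1 with probability at most $2^{-5}$. It unlocks within $2^{K/4}$ updates after that with probability $O(2^{-K/4})$. So with probability at least $1/2$, the state stays incorrect for $2^{K/4}$ trials. Thus
$$ET\ge\kappa\,2^{K/4}m^{-8}e^{-28L}.$$
Multiplying by the 448th power of (6) gives $(ET)^{449}\ge\kappa2^{K/4}$. ■

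This argument gives only a small probability of entering the trap. The next trap is entered with constant probability, however many neurons there are.

**Lemma 12** *Let $N$ be large, $K>N^5$ and $L\le N$. On $\mathcal P(\eta)$ with $\eta=N^{-5}$, we have $P(T>e^N)\ge\kappa$.*

*Proof:* *Runs.* A *run* is a walk from 0 that moves from $k$ to $k+1$ with probability $p(k\alpha)$, and otherwise to $\max(k-1,0)$. It ends when it is next at 0, or when it *wins* by reaching $L$. Let $\Lambda$ be its length and $\theta\in[e^{-L}/m,1/m]$ its probability of winning.

Choose a half-integer $k_*\in(0,L)$ separating the levels with $p(k\alpha)\le1/2$ from the others. Then $(k-k_*)^2$ has drift at least 1, so the mean remaining length from any level is at most $L^2$. By Lemma 2, a run at level 1 stays positive for $\lfloor L/16\rfloor$ further steps with probability at most $\rho^{\lfloor L/16\rfloor}$, with the corresponding geometric bound for fewer steps. It follows that
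$$E[\Lambda;\text{first step is up}]=O(1/m),\qquad P(\Lambda>N^4)\le\frac1m2^{-\lfloor(N^4-1)/(2N^2)\rfloor}\le\frac\theta2.\tag{7}$$

Each column of the common context performs successive runs at its own updates, until one wins and locks it permanently. We draw each run in full when it starts. In a correct state the two stimuli use different neurons, so two runs must have won. It suffices to bound from below the probability that at most one winning run starts by time $t=\lfloor e^N\rfloor$.

Let the first winning run start at trial $\tau$ and neuron $i$. Let $M$ count the runs started in $(\tau,t]$. Write $E'$ for expectation in the process where all runs started after $\tau$ are conditioned to lose. By a change of measure and Jensen's inequality, the desired probability is
$$E'(1-\theta)^M\ge(1-\theta)^{E'M}.$$
We show that $E'M=O(1/\theta)$.

*Stray trials.* By Wald's identity and (7), the runs up to and including the first winner have mean total length $O(1/\theta)$. Hence $E'\tau=O(1/\theta)$.

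Call a stimulus *clean* if its column vanishes outside entry $i$. Call it *held* if its column is locked on $i$ and the common column of neuron $i$ is locked. A trial is *stray* if it selects a neuron other than $i$. In $(\tau,t]$, let $D$ count the stray trials, $S$ the successful stray trials, and $Z$ the presentations of a clean stimulus that is not held. Then $M\le D$.

A stray trial of a clean stimulus is counted in $Z$. A failure of any other stimulus lowers its largest level outside $i$. These two largest levels total at most $\tau$ at time $\tau$, and rise only at stray successes. Therefore $D\le Z+2S+\tau$.

A stray success occurs in the rare context, in a run started before $\tau$, or in a run started at a stray trial. By (7),
$$E'S\le O(1/\theta)+(\eta+O(1/m))\,E'D.$$
Since $m$ and $N$ are large, $E'D\le2E'Z+O(1/\theta)$.

*Bounding $Z$.* Before the winning run ends, each trial counted in $Z$ advances it with probability at least $(1-\eta)/m$. Its mean length is $O(1/(m\theta))$ by (7). So these trials contribute $O(1/\theta)$ to $E'Z$.

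Afterwards, start an *attempt* whenever a clean stimulus is presented that is not held and has no attempt in progress. The attempt couples the presentations of this stimulus, beginning with the present one, to a new run, so that an upward step of the run implies selection of $i$. It stops when the run ends, when this stimulus meets the rare context, or after $N^4$ steps. Attempts may finish after time $t$.

By Lemma 2(a), the coupling is possible as long as the lead of entry $i$ is at least $\alpha$ times the level of the run. This inequality holds initially and is preserved. An upward step in the common context raises the lead by $\alpha$, the cap being out of reach because $U+N^4\alpha<1$. No trial lowers the lead by more than $\alpha$.

By (7), an attempt has mean length $O(1)$. With probability at least $(\theta/2)(1-\eta)^{N^4}\ge\theta/4$ it wins, which leaves the stimulus held.

A held stimulus succeeds on every common trial. By Lemma 2(c), it ceases to be held within $t$ presentations with probability at most $2\eta+t(2\eta)^N\le1/2$. So each stimulus starts at most two winning attempts by time $t$ in expectation, and hence at most $8/\theta$ attempts. Every remaining trial counted in $Z$ belongs to an attempt. Thus $E'Z=O(1/\theta)$, as required. ■

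We can now combine the regimes.

**Theorem 13** *There are absolute constants $r$ and $\kappa>0$ such that, for all large $n$, there are two 2-realizable tasks with at most $n$ inputs and the following properties. For every $m\ge r$, $\alpha\in(0,1)$ and $U\in(0,1]$:*

*(a) on the first task, which is sampled uniformly, $ET\ge\exp(n^\kappa)$;*

*(b) on the second task, in which each input has probability at least $1/n$,*
$$P\big(T\le\exp(n^\kappa)\big)\le\exp(-n^\kappa).$$

*Proof:* We join tasks, called *blocks*, on disjoint sets of stimuli and contexts. Different blocks use different columns. Observed at their own trials, they are independent executions of the algorithm, and $T$ is at least the learning time of each. A union of 2-realizable blocks is 2-realizable, and all tasks of Section II-A are 2-realizable.

Let $N$ be a large integer and $Q=N^{C_0}$, with $C_0\ge52$ a sufficiently large absolute integer. Both tasks contain the blocks
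$$\mathcal F(1,Q),\qquad\mathcal F(Q^{11},Q^4),\qquad\mathcal H(Q^{11},Q^4).$$
Suppose that $K\le N^5$. If $m\ge K^7$, apply Lemma 4 to the first block. Otherwise, by Lemma 9 or 10, the tuning is $Q$-stable for $1/2$ or for $2/3$, and Lemma 8 applies to the second or third block. In all cases, $P(T\le e^N)\le e^{-N}$.

For (a), add the block $\mathcal H(1,1)$ and sample all inputs uniformly. Lemma 11 covers $K>N^5$, so $ET\ge e^N/2$ for every tuning with $m\ge r$.

For (b), add instead $N^2$ copies of $\mathcal P(N^{-5})$. Sample a block uniformly, and then an input from that block. If $K>N^5$ and $L\le N$, Lemma 12 and independence give $P(T\le e^N)\le(1-\kappa)^{N^2}$. If $L>N$, Lemma 3 gives $P(T\le e^{N/32})\le e^{-N/32}$. This last bound therefore holds in all cases.

In both tasks, every input has probability at least $N^{-C}$. Take $N=\lfloor n^{1/C}\rfloor$. ■

**Corollary 14** *There are $r$-realizable tasks for which the conclusions of Theorem 13 hold for every $m\ge2$, $\alpha\in(0,1)$ and $U\in(0,1]$.*

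*Proof:* Add to each construction a block with stimuli and contexts $1,\dots,r$, in which $(s,c)$ has label $X$ exactly when $s=c$. Any two of its stimuli conflict, so it needs exactly $r$ neurons. For $m<r$ we have $T=\infty$. For $m\ge r$ the preceding proof applies. ■

Finally, we show that the slowness in Theorem 13 is caused by the spare neurons.

**Theorem 15** *Consider any 2-realizable task in which every input has probability at least $1/n$. If $m=2$, $U=1/2$ and $1-1/(50n)\le\alpha<1$, then $ET=O(n^3)$.*

*Proof:* Put $\delta=1-\alpha$. All entries lie in $\{0,\delta,1-\delta,1\}$. By induction, each column is either locked or *blank*, meaning that both entries are at most $\delta$. A success locks both columns on their selections, and a failure makes both blank. A blank column selects each entry with probability within $2\delta$ of $1/2$.

Call a context *mixed* if both labels occur in it. A column of an unmixed context stays zero until its first success and is locked forever afterwards. So in expectation at most $4n$ trials use a blank column of an unmixed context.

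Fix a valid split of the stimuli into groups 1 and 2. The *target* of $\mathbf w_s$ is the group of $s$. For mixed $c$, the target of $\mathbf w_{i,c}$ is the label of group $i$ in $c$; the two groups have opposite labels there. Give each of these columns sign $+1$ if it is locked on its target, $-1$ if it is locked on the other entry, and 0 if it is blank. When such a blank column selects an entry, give it the corresponding sign immediately. Let $\Sigma$ be the sum of all signs, so $|\Sigma|\le3n$.

Each such blank selection changes $\Sigma$ by $\pm1$, with conditional mean at most $4\delta$ in absolute value. It therefore increases $\Sigma^2$ in expectation by at least $1-24n\delta\ge1/2$.

In a mixed context, the trial succeeds exactly when the two signs agree. The update then keeps two equal signs or erases two opposite ones, so it does not change $\Sigma$. In an unmixed context, the update changes $\Sigma$ only if the context column is blank, and then changes $\Sigma^2$ by $O(n)$. Since $\Sigma^2\le9n^2$, the expected number of *active* trials, those using any blank column, is $O(n^2)$.

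If the state is not correct, fix an input that can fail. Inactive trials create no new locks. So if no active trial occurs up to and including the next presentation of this input, that presentation fails and makes its stimulus column blank. An active trial then occurs by the following presentation. The mean wait for an active trial from any incorrect state is thus at most $2n$, which gives $ET=O(n^3)$. ■

**Remark 16** *The parameters in Theorem 13 and Corollary 14 may depend arbitrarily on $n$ and on the task. Noise strengths $U>1$ do not help, since no column can then lock. A learner that simply stores the labels finishes these tasks in $O(n\log n)$ expected trials.*

## IV. Conclusion

We showed that the convergence guarantee of [1] cannot become a polynomial time guarantee for tasks representable with a bounded number of neurons, under any fixed tuning. A suitably tuned two-neuron circuit learns every 2-realizable task in expected time polynomial in the reciprocal of the smallest input probability. On some of these tasks, a sufficiently large constant number of spare neurons makes every stepsize and noise strength superpolynomially slow.

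We have not optimized $r$ or $\kappa$, and the proofs need a large $r$. It remains open whether $r=3$ is possible, whether the high-probability bound holds under uniform sampling for every stepsize, and whether parameters that vary during training can avoid the lower bound.
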